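# Re-offering Unsold Data under Local Differential Privacy: Tight Prophet Inequalities for Personal Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a locally private data market, an owner hides whether a price covers her cost by randomizing her answer. If she refuses, the same data can be offered again, and every further answer leaks more. We ask how much she can earn when one privacy budget must cover all her answers until the data is sold. The benchmark is an $\epsilon$-private owner who sees all offers before choosing one. For a bundle of $Q$ records, the best $\epsilon$-private online rule earns exactly a $1/(e^{Q\epsilon}+e^{(Q-1)\epsilon}+1)$ fraction of this benchmark in the worst case. It suffices to consult the data for a single offer. We then determine how much extra budget removes the dependence on $Q$. With budget $\kappa\epsilon$ and $\kappa>2$, an online rule earns at least a $\frac12-\frac1\kappa$ fraction. With $\kappa\le2$, no positive fraction can be guaranteed, even if every offer covers the owner's cost. As $\kappa$ decreases to 2, the optimal fraction is $\Theta(\kappa-2)$.

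**Index Terms**—Local differential privacy, personal data market, prophet inequality, private selection

## 1 Introduction

Personal data markets let individuals sell records about themselves. The cost of disclosing a record depends on its content, so accepting or refusing a price is itself sensitive. Xiao, Li, and Zhang [1] designed a market that protects this behavior under *local differential privacy* (LDP). Owners sell bundles of records, prices and costs are linear in the records, and each trading decision passes through randomized response (RR).

Their market forbids selling a record twice, but lets an owner return with the data from an aborted trading [1, Sec. 2.1]. Their overall privacy guarantee [1, Thm. 7] rests on different rounds involving disjoint data, so it does not cover this case. Indeed, $t$ randomized refusals concerning one record leak $t$ times as much as one. An owner who waits for a better offer thus spends privacy while she waits. This leads to our question: *how well can an owner shop her data around on a single privacy budget?*

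We compare her with a *private prophet*, who sees all offers at once and picks at most one under budget $\epsilon$. Without privacy, the classical prophet inequality [2], [3] says that an online seller can secure half of the prophet's payoff.

Two categories of prior work come close. The first studies prophet inequalities in which each arriving value is privatized by a different person [4]. There no secret is consulted twice, and the ratio against a private prophet stays above $1/2$. The second studies selection among many private tests on one dataset [5], [6], [7]. It achieves budget $(2+\gamma)\epsilon$ for any $\gamma>0$, and shows that a factor of 2 is needed to compete with the best test. That lower bound already applies offline. It does not say whether the factor is needed against a benchmark whose *choice* is itself private.

Our contributions are as follows.

- We find the exact competitive ratio under equal budgets, for every bundle size and every $\epsilon>0$. For a single record it is $1/(e^\epsilon+2)$.
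- For every $\kappa>2$, we turn any $\epsilon$-private offline rule into a $\kappa\epsilon$-private online rule. Each offer's chance of acceptance is multiplied by the same constant, which is at least $\frac12-\frac1\kappa$.
- We prove that online selection needs strictly more than twice the offline budget to be competitive for all bundle sizes. The lower bound holds against every online rule, and matches our algorithm up to a constant factor for $\epsilon\le1$.

## 2 System Model and Problem Formulation

### 2.1 System Model

An owner holds a bundle $x=(d_1,\dots,d_Q)$ of records $d_q\in\{0,1\}^n$, drawn from a public prior. In each round $t=1,\dots,T$, a collector makes an offer, which she accepts or refuses irrevocably. She accepts at most one. Upon acceptance, she perturbs the bundle once under a separate budget, delivers it, and is paid.

The pricing rule of [1, Eq. (1)] is an unbiased estimate of a linear function of the records. Let $w_t$ be its coefficients and $w^*$ those of the owner's cost. Her expected payoff from accepting offer $t$ is
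$$u_t(x)=\xi_t+(w_t-w^*)^\top\sum_{q=1}^Q d_q ,$$
where $\xi_t\in\mathbb R$ collects the terms that do not depend on the records. A posted price with a collector-specific cost has the same form. We therefore identify an offer with an arbitrary affine function of $\sum_q d_q$. Unlike in [1], the data noise is drawn after the decision.

The offers $\mathbf u=(u_1,\dots,u_T)$ are independent of each other and of $x$, with known, finitely supported distributions. A *market* consists of $n$, $Q$, $T$, the prior, and these distributions.

### 2.2 Preliminaries

Two bundles are *neighbors* if they differ in one record. This is the per-record protection that [1] gives to bundles. For $Q=1$ it is ordinary LDP. Throughout, $\epsilon>0$ and $r=e^\epsilon$.

**Definition 1. (Stability).** *A function $f\ge0$ on bundles is $\epsilon$-stable if $f(x)\le e^\epsilon f(x')$ for all neighbors $x,x'$.*

Non-negative combinations of $\epsilon$-stable functions are $\epsilon$-stable.

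**Definition 2. (Selling rule).** *A rule specifies the probability $z_t(x;\mathbf u)$ of selling in round $t$ and the probability $z_0(x;\mathbf u)$ of not selling. It is $\epsilon$-private if $z_0,\dots,z_T$ are $\epsilon$-stable in $x$ for every $\mathbf u$. It is online if, for $t\ge1$, $z_t$ depends on $\mathbf u$ only through $u_1,\dots,u_t$.*

**Lemma 1.** *If $f$ is $\epsilon$-stable and $f\le r/(r+1)$, then $1-f$ is $\epsilon$-stable.*

### 2.3 Problem Statement

The payoff of a rule is $\mathbb E\sum_{t\ge1}z_t(x;\mathbf u)u_t(x)$. Let $\mathrm{OFF}_\epsilon$ be the largest payoff of an $\epsilon$-private rule, and $\mathrm{ON}_\epsilon$ that of an $\epsilon$-private online rule. All infima below are over markets with $\mathrm{OFF}_\epsilon>0$.

**Problem statement for equal budgets.** Determine
$$\rho_Q(\epsilon)=\inf\ \mathrm{ON}_\epsilon/\mathrm{OFF}_\epsilon$$
over markets with $Q$ records. The answer involves the constant $\Gamma=r^Q+r^{Q-1}$.

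**Problem statement for a larger budget.** Determine
$$\rho^*(\epsilon,\kappa)=\inf\ \mathrm{ON}_{\kappa\epsilon}/\mathrm{OFF}_\epsilon$$
over markets of all sizes. Both owners face the same payoff functions.

**Structure of following sections.** Section 3 presents the selling rules, and Section 4 the matching limits. Section 5 discusses related work. The proofs are in the appendices.

## 3 Online Selling Rules for Data Owners

### 3.1 A Naive Approach

The naive rule applies fresh RR to $\mathbf 1_{\{u_t(x)\ge0\}}$ in each round, reporting the true bit with probability $r/(r+1)$, until the report is an acceptance.

**Proposition 1.** *Suppose that $u_t(x)\ge0>u_t(x')$ for some neighbors $x,x'$ and all $t$. Then the naive rule is not $\epsilon'$-private for any $\epsilon'<T\epsilon$.*

### 3.2 Selling under the Same Budget

Let $\mathcal E$ be the set of acceptance probabilities $a(\cdot)$ such that both $a$ and $1-a$ are $\epsilon$-stable. The *score* of an offer is what the owner could earn if it were the only one:
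$$g(u)=\max_{a\in\mathcal E}\ \mathbb E_x[a(x)u(x)]\ \ge 0 .$$
The score does not depend on her actual bundle, so she can screen offers by score without spending privacy.

**Algorithm 1** Single answer

1. Let $\tau\ge0$ solve $\tau=\sum_t\mathbb E\,(g(u_t)-\tau)_+$.
2. Refuse offers until the first round with $g(u_t)\ge\tau$.
3. Accept that offer with probability $a(x)$, where $a\in\mathcal E$ attains $g(u_t)$.
4. Refuse all later offers.

**Theorem 1.** *Algorithm 1 is $\epsilon$-private and earns at least $\mathrm{OFF}_\epsilon/(\Gamma+1)$. If the offers differ only in their constant terms, it earns at least $\mathrm{OFF}_\epsilon/2$.*

### 3.3 Selling under a Larger Budget

Fix any $\epsilon$-private rule $Z$, for example the prophet's. Define
$$y_t(x;u)=\mathbb E[Z_t(x;\mathbf u)\mid u_t=u],\qquad m_t(x)=\sum_{1\le s<t}\mathbb E\,Z_s(x;\mathbf u),$$
where the expectations are over the offers. Thus $m_t(x)$ is the probability that $Z$ sells bundle $x$ before round $t$. Set $y_t=0$ for offers outside the support.

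**Algorithm 2** Selling at a secret rate

1. Draw a secret $\theta\in(0,\frac12]$ with density $\varphi(\theta)\propto\theta^{\kappa-3}(1-\theta)^2$.
2. In round $t$, if the bundle is unsold, accept with probability
$$a_t(\theta,x)=\frac{\theta\,y_t(x;u_t)}{1-\theta\,m_t(x)} .$$

**Theorem 2.** *For $\kappa>2$, Algorithm 2 is $\kappa\epsilon$-private. Given any bundle $x$ and any offer $u_t$, it sells in round $t$ with probability exactly $\alpha\,y_t(x;u_t)$, where*
$$\alpha=\mathbb E\,\theta\ \ge\ \tfrac12-\tfrac1\kappa .$$
*Hence every bundle earns exactly $\alpha$ times its expected payoff under $Z$.*

**Why is the denominator needed?** Secret random participation is due to Cohen et al. [7]. Running their procedure on the tests $y_t$ already gives a positive ratio for $\kappa>2$ when payoffs are non-negative. However, it shrinks acceptance probabilities by a factor that depends on $x$, and so may keep the losses while shedding the gains. The denominator, which follows Alaei [8], makes the factor uniform. It also depends on the secret bundle. The term $(1-\theta)^2$ in $\varphi$ compensates for this extra leakage.

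**Discussion.** Both algorithms stay private against collectors who deviate from the assumed distributions. Before the sale, collectors see only refusals, so adaptivity does not help them. If delivery uses budget $\epsilon_I$, sequential composition [9] bounds the whole interaction by $\epsilon_I+\epsilon$ or $\epsilon_I+\kappa\epsilon$, for any number of rounds.

## 4 Theoretical Analysis

**Optimality under equal budgets.** Algorithm 1 gives up after one randomized refusal. In the worst case, no rule does better.

**Theorem 3.** *For all $Q\ge1$ and $\epsilon>0$,*
$$\rho_Q(\epsilon)=\frac1{e^{Q\epsilon}+e^{(Q-1)\epsilon}+1}.$$
*The infimum is unchanged if the records are required to be i.i.d.*

The prophet can wait for a complete set of offers that reward mutually exclusive attributes. She can consider all of them on one budget, because no record favors two of them. The online owner cannot tell which set will be completed. The offers she considers reward compatible attributes, and their privacy losses add up.

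The ratio tends to $1/3$ as $\epsilon\to0$ and to $0$ as $\epsilon\to\infty$. By contrast, it is $1/2$ both at $\epsilon=0$ and with no privacy constraint, since both cases reduce to the classical inequality.

**The budget must more than double.** The following is our main result.

**Theorem 4.** *Let $\epsilon>0$. For $0<\kappa\le2$, we have $\rho^*(\epsilon,\kappa)=0$. For $\kappa>2$,*
$$\frac12-\frac1\kappa\ \le\ \rho^*(\epsilon,\kappa)\ \le\ \min\Big\{\frac12,\ 30e^{4\epsilon}(\kappa-2)\Big\}.$$
*The upper bounds, including the zero, hold even if all payoffs are non-negative.*

The factor 2 is the ratio of a diameter to a radius. An $\epsilon$-private rule can serve about $e^{2\epsilon D}$ groups of bundles at mutual distance $2D$, provided no bundle is close to many groups. If one *hub* bundle is within distance $D$ of all groups, a $\kappa\epsilon$-private rule can serve only about $e^{\kappa\epsilon D}$ of them. We build a market in which the prophet finds groups without a hub, while the groups served online have one.

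A single value of $D$ rules out $\kappa<2$. To rule out $\kappa=2$, we make one hub serve many distance scales at once. Each scale then takes its own share of the hub's unit probability of selling.

**Discussion.** Since neighboring bundles are neighboring datasets in the usual sense, Theorem 4 is also a statement about online selection under standard differential privacy. The hard markets have many rounds and attributes. Those for Theorem 3 contain offers that are unprofitable for some bundles. Those for Theorem 4 have correlated records. If nonlinear payoffs are allowed, their prior can be made uniform by multiplying each payoff by the prior's density.

## 5 Related Work

### 5.1 Pricing Data and Prophet Inequalities

Xiao et al. [1] study the collector's regret when learning the cost model. We keep their bundles, linear prices, and private decisions, and study the owner's side.

The classical ratio $1/2$ appears in [2], and the threshold argument behind Algorithm 1 follows Samuel-Cahn [3]. Reproducing offline selection probabilities online is the idea behind [8] and online contention resolution schemes [10]. Many blocks of rarely active items are a standard source of lower bounds for choosing *several* items [11], [12]. We use this device in both hard markets, where only one offer is chosen and the combinatorial constraint comes from privacy.

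Azize et al. [4] prove the tight ratio $(1+e^{-\epsilon})/2$ against an LDP prophet. In their model, independent values are hidden from the decision maker. In ours, the offers are public and the decision maker hides one secret that affects all of them.

### 5.2 Differentially Private Selection

The sparse vector technique [9] privately finds the first query above a threshold. Liu and Talwar [5] extend selection and testing to arbitrary private candidates. They prove that a factor of 2 in the budget is unavoidable for offline selection among them. Papernot and Steinke [6] and Cohen et al. [7] give $(2+\gamma)\epsilon$-private procedures. Our privacy proof adapts the rescaling argument of [7].

Theorem 4 shows that such a factor is also the price of being online, against an already private benchmark and with full knowledge of the market. Its proof builds on packing arguments [13]. Bun, Steinke, and Ullman [14] separate online from offline privacy for the different task of answering many queries.

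## 6 Conclusions

We studied an owner who re-offers unsold data under one privacy budget. With the prophet's budget, answering a single offer is optimal in the worst case, and the ratio decays exponentially with the bundle size. A ratio independent of the bundle size is possible exactly when the budget is more than doubled. Our results concern pure privacy. The exact value of $\rho^*(\epsilon,\kappa)$ for $\kappa>2$ remains open, as does the threshold for markets with both i.i.d. records and affine payoffs.

## Appendix A: Proofs of Lemma 1, Proposition 1, and Theorem 1

**Proof of Lemma 1.** For neighbors $x,x'$, we have $rf(x')-f(x)\le(r-1/r)f(x')\le r-1$. This rearranges to $1-f(x)\le r(1-f(x'))$. ∎

**Proof of Proposition 1.** The probability of not selling is $(r+1)^{-T}$ at $x$ and $r^T(r+1)^{-T}$ at $x'$. ∎

**Proof of Theorem 1.** The threshold $\tau$ exists because the right side of its equation is continuous, non-negative, and non-increasing in $\tau$. For fixed offers, the algorithm either never sells or has two outcomes with probabilities $a$ and $1-a$. It is therefore $\epsilon$-private.

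Write $g_t=g(u_t)$, and let $p$ be the probability that no score reaches $\tau$. The event that no score before round $t$ reaches $\tau$ has probability at least $p$ and is independent of $u_t$. Hence the algorithm earns at least
$$(1-p)\tau+p\sum_t\mathbb E(g_t-\tau)_+=\tau .$$

Now take any $\epsilon$-private rule $z$ and fix $\mathbf u$. Each $z_t$ lies in $\mathcal E$, since $1-z_t$ is the sum of the other outcome probabilities. Put
$$\lambda_t=\min\{1,\ (1+1/r)\max_x z_t(x)\}.$$
By Lemma 1, $z_t\in\lambda_t\mathcal E$, so $\mathbb E_x[z_tu_t]\le\lambda_tg_t$. Any two bundles differ in at most $Q$ records, so $\sum_t\max_xz_t(x)\le r^Q$ and $\sum_t\lambda_t\le\Gamma$. Therefore
$$\mathrm{OFF}_\epsilon\le\Gamma\tau+\sum_t\mathbb E(g_t-\tau)_+=(\Gamma+1)\tau .$$

Finally, suppose the offers differ only in their constant terms, and let $t^*$ have the largest one. Then $\sum_{t\ge1} z_tu_t\le(1-z_0)u_{t^*}$ and $1-z_0\in\mathcal E$. Thus $\mathrm{OFF}_\epsilon\le\mathbb E\max_tg_t\le2\tau$. ∎

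## Appendix B: Proof of Theorem 2

Since $\theta\le\frac12$ and $y_t,m_t\le1$, we have $a_t\le1$.

**Payoff.** Fix $x$ and $\theta$. We claim that round $t$ is reached with probability $1-\theta m_t(x)$. This holds for $t=1$. Reaching round $t$ is independent of $u_t$, so the claim for $t$ gives a sale in that round with probability $\theta y_t(x;u_t)$, conditionally on $u_t$. Averaging over $u_t$ gives the claim for $t+1$. Averaging over $\theta$ gives the stated identity.

Put $\gamma=\kappa-2$ and
$$I(\gamma)=\int_0^1s^{\gamma-1}(1-s/2)^2\,ds=\frac{\gamma^2+5\gamma+8}{4\gamma(\gamma+1)(\gamma+2)} .$$
Then
$$\alpha=\frac{I(\gamma+1)}{2I(\gamma)}=\frac{\gamma(\gamma^2+7\gamma+14)}{2(\gamma+3)(\gamma^2+5\gamma+8)}\ \ge\ \frac{\gamma}{2(\gamma+2)}=\frac12-\frac1\kappa ,$$
because $(\gamma+2)(\gamma^2+7\gamma+14)-(\gamma+3)(\gamma^2+5\gamma+8)=\gamma^2+5\gamma+4>0$.

**Privacy.** Fix the offers and neighbors $x,x'$. We compare the run on $(\theta,x)$ with the run on $(\theta/r,x')$. Both $y_t$ and $m_t$ are $\epsilon$-stable. From $y_t(x')\le ry_t(x)$ and $m_t(x')\le rm_t(x)$,
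$$a_t(\theta/r,x')\le a_t(\theta,x).\tag{1}$$
From the inequalities with $x$ and $x'$ exchanged, and from $m_t(x)\le1$,
$$a_t(\theta,x)\le r^2\,\frac{1-\theta m_t(x)/r^2}{1-\theta m_t(x)}\,a_t(\theta/r,x')\le r^2\,\frac{1-\theta/r^2}{1-\theta}\,a_t(\theta/r,x').\tag{2}$$
The density satisfies
$$\varphi(\theta)=r^{\kappa-2}\Big(\frac{1-\theta}{1-\theta/r}\Big)^2\,\frac{\varphi(\theta/r)}r .\tag{3}$$
Since $(1-\theta)(1-\theta/r^2)\le(1-\theta/r)^2$, the factors in (2) and (3) multiply to at most $r^\kappa$. Using (1) for the earlier rounds,
$$
\begin{aligned}
z_t(x)&=\int_0^{1/2}\varphi(\theta)\,a_t(\theta,x)\prod_{s<t}\big(1-a_s(\theta,x)\big)\,d\theta\\
&\le r^\kappa\int_0^{1/2}\frac{\varphi(\theta/r)}r\,a_t(\theta/r,x')\prod_{s<t}\big(1-a_s(\theta/r,x')\big)\,d\theta\ \le\ r^\kappa z_t(x').
\end{aligned}
$$
The last step substitutes $\theta'=\theta/r$ and enlarges its range to $(0,\frac12]$. In the same way, (1) and (3) give $z_0(x)\le r^{\kappa-2}z_0(x')$. ∎

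## Appendix C: Proof of Theorem 3

By Theorem 1, it suffices to construct markets whose ratio approaches $1/(\Gamma+1)$.

**The market.** Fix integers $K\ge2$ and $M\ge1$, and reals $\eta\in(0,1)$ and $H>0$. The attributes form $M+1$ blocks of size $K$. A record is *valid* if it has exactly one 1 in each block, and a bundle is valid if all its records are. The records are i.i.d. and uniform among valid records.

There is one round for each attribute of the first $M$ blocks, taken block by block. The last round $T$ corresponds to one attribute of block $M+1$. Let $N_t(x)$ count the records that have the attribute of round $t$. Put
$$a_t(x)=\frac{r^{N_t(x)}}\Gamma,\qquad\bar a=\mathbb E_x\,a_t(x),\qquad b=\frac{Qr}{r+K-1}.$$
The mean $\bar a$ does not depend on $t$, and $a_t\le r/(r+1)$.

Each round is independently *live* with probability $\eta$. A round that is not live offers payoff 0. A live round offers
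$$u_t(x)=\beta_t\big(1/\bar a+H(N_t(x)-b)\big),$$
where $\beta_t=1$ for $t<T$ and $\beta_T=1/\eta$.

**Lemma 2.** *If $f$ is $\epsilon$-stable, then $\mathbb E_x[f\cdot(N_t-b)]\le0$. Equality holds if and only if $f$ is a multiple of $a_t$ on valid bundles.*

*Proof.* Write $N_t-b=\sum_q(d_{q,t}-b/Q)$, where $d_{q,t}$ is the relevant bit of record $q$. Fix $q$ and condition on the other records. Let $f_1$ and $f_0$ be the means of $f$ given $d_{q,t}=1$ and $d_{q,t}=0$. The $q$th term has conditional expectation
$$\frac{K-1}{K(r+K-1)}(f_1-rf_0)\le0 .$$
Equality holds throughout exactly when $f(x)=rf(x')$ for all valid neighbors with $N_t(x)=N_t(x')+1$. Two valid neighbors with equal counts have a common valid neighbor in which the relevant bit is flipped. So the condition says that $fr^{-N_t}$ agrees on all valid neighbors, and hence is constant on valid bundles. ∎

In particular, accepting a live offer with probability $\lambda a_t(x)$ earns $\beta_t\lambda$.

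**The prophet.** She first replaces each invalid record by a fixed valid one, which preserves privacy. If round $T$ is live, she accepts it with probability $a_T(x)$ and accepts nothing else. This is private by Lemma 1 and contributes $\eta\beta_T=1$ to her payoff.

Otherwise she looks for a block whose $K$ rounds are all live, and does not sell if there is none. In the first such block, she accepts round $t$ with probability $r^{N_t(x)}/C$, where
$$A=Qr^Q,\qquad C=K+\frac{rA}{r-1}.$$
At most $Q$ counts in the block are nonzero, so the sum of $r^{N_t}$ over the block lies in $[K,K+A]$. The probability of not selling thus lies between $\frac{A}{(r-1)C}$ and $\frac{rA}{(r-1)C}$, and the rule is $\epsilon$-private. For every $H$,
$$\mathrm{OFF}_\epsilon\ge1+(1-\eta)\big(1-(1-\eta^K)^M\big)\,K\Gamma/C .\tag{4}$$

**The online owner.** Index histories by which rounds are live. The private online rules then form a compact set that does not depend on $H$. The payoff has the form $P_0(z)+HP_1(z)$, where $P_0,P_1$ are linear and $P_1\le0$ by Lemma 2. Optimal rules have non-negative payoff, so their $P_1$ tends to 0 as $H\to\infty$. By compactness,
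$$\limsup_{H\to\infty}\mathrm{ON}_\epsilon\le\max\{P_0(z):P_1(z)=0\}.$$

Take a rule with $P_1(z)=0$. Every history has positive probability. By Lemma 2, in each live round $z_t=\lambda_ta_t$ on valid bundles, with $\lambda_t\ge0$ determined by the history. For $t<T$, set $\lambda_t=0$ if round $t$ is not live. Let $\lambda_T$ be the coefficient that would be used if round $T$ were live. Then
$$P_0(z)=\mathbb E\sum_{t\le T}\lambda_t .$$

Let $L$ consist of $T$ and the last live round, if any, of each of the first $M$ blocks. For $t<T$, the coefficient $\lambda_t$ is independent of the later rounds of its block. Hence
$$\mathbb E\sum_{t\in L}\lambda_t\ge(1-\eta)^KP_0(z).$$

Fix the first $T-1$ rounds, let round $T$ be live, and put $S=\sum_{t\in L}\lambda_t$. The set $L$ has at most one attribute per block. So some valid record has all these attributes, and another has none. Let $x$ consist of $Q$ copies of the first record, and let $x'$ replace one copy by the second. The function $1-\sum_{t\in L}z_t$ is a sum of outcome probabilities, so it is stable. Comparing $x'$ with $x$ gives
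$$1-\frac S{r+1}\le r\Big(1-\frac{rS}{r+1}\Big),$$
that is, $S\le1$. Therefore $P_0(z)\le(1-\eta)^{-K}$.

Combine this with (4), and let $H\to\infty$, $M\to\infty$, $\eta\to0$, and $K\to\infty$, in that order. The resulting bound on the ratio is $1/(1+\Gamma)$. ∎

## Appendix D: Proof of Theorem 4

The lower bound for $\kappa>2$ is Theorem 2. For the upper bound $1/2$, take the classical pair of data-independent offers. The first pays 1. The second pays $1/\eta$ with probability $\eta$, and 0 otherwise. Any online rule earns at most 1, while the prophet earns $2-\eta$.

For the remaining bounds, put $k=\lceil(\ln3)/\epsilon\rceil$ and $R=e^{k\epsilon}$, so that $3\le R<3e^\epsilon$. We build the hard market on a graph, and use the following lemma to encode its vertices as bundles. Stability of a function of bit strings refers to changing one bit.

### D.1 Encoding a Graph

**Lemma 3.** *Let $(V,E)$ be a finite connected graph with distance $\operatorname{dist}$. There are distributions $\mu_v$ on $\{0,1\}^{k|E|}$, for $v\in V$, with two properties.*

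*(i) Every $\kappa\epsilon$-stable $f$ satisfies $\mathbb E_{\mu_v}f\le R^{\kappa\operatorname{dist}(v,v')}\,\mathbb E_{\mu_{v'}}f$.*

*(ii) Suppose positive functions $\psi_i$ on $V$ satisfy $\sum_i\psi_i\le1$ and $\psi_i(v)\le R\psi_i(v')$ for adjacent $v,v'$. Then there are $\epsilon$-stable functions $f_i$ on $\{0,1\}^{k|E|}$ such that $\sum_if_i\le1$ and $f_i=\psi_i(v)$ on the support of $\mu_v$.*

*Proof.* Fix a root $o\in V$. For $F\subseteq E$, let $\partial F$ be the symmetric difference of $\{o\}$ and the set of vertices of odd degree in $F$. Its size is odd. Let
$$\mathcal F_v=\{F:\partial F=\{v\}\}.$$
If $P$ is a path from $v$ to $v'$, then $F\mapsto F\triangle P$ is a bijection from $\mathcal F_v$ to $\mathcal F_{v'}$. Since $\emptyset\in\mathcal F_o$, all these families are nonempty.

Let $\mu_v$ be the law of $k$ identical copies of the indicator vector of a uniform $F\in\mathcal F_v$. For a shortest path, the bijection changes $k\operatorname{dist}(v,v')$ bits. This proves (i).

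For (ii), define
$$\hat\psi_i(F)=\max_{v\in V}\ \max_{F'\in\mathcal F_v}\ \psi_i(v)R^{-|F\triangle F'|}.$$
Changing one edge of $F$ changes $\hat\psi_i$ by a factor of at most $R$.

Let $|\partial F|=2m+1$ and $F'\in\mathcal F_v$. The odd-degree vertices of $F\triangle F'$ form the set $\partial F\triangle\{v\}$. Any edge set contains edge-disjoint paths that pair up its odd-degree vertices: remove a path between two such vertices in one component, and repeat. If $v\in\partial F$, there are $m$ paths. Otherwise there are $m+1$, and one joins $v$ to $\partial F$. In both cases $|F\triangle F'|\ge m+\operatorname{dist}(v,v')$ for some $v'\in\partial F$. Hence
$$\hat\psi_i(F)\le R^{-m}\max_{v'\in\partial F}\psi_i(v').$$
It follows that $\hat\psi_i=\psi_i(v)$ on $\mathcal F_v$, and that $\sum_i\hat\psi_i(F)\le(2m+1)3^{-m}\le1$.

Given a string $b$ with $k$ bits per edge, form a random set $F_b$. Each edge is included independently, with probability equal to the mean of its bits. Put
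$$f_i(b)=\exp\mathbb E\ln\hat\psi_i(F_b).$$
Changing one bit moves one inclusion probability by $1/k$, and so moves $\ln f_i$ by at most $(\ln R)/k=\epsilon$. Jensen's inequality gives $\sum_if_i\le1$. On the support of $\mu_v$, the set $F_b$ is a fixed member of $\mathcal F_v$, so $f_i(b)=\psi_i(v)$. ∎

### D.2 The Market

**Rounds.** Fix integers $J,M\ge1$ and $\eta\in(0,1)$. The rounds form consecutive phases $h=1,\dots,J$. Phase $h$ has $M$ blocks, each of $K_h=\lfloor R^{2h}\rfloor$ consecutive rounds. Write $t=(B,i)$ for the $i$th round of block $B$. Each round is independently live with probability $\eta$. Let $\ell_B$ be the index of the last live round of $B$, or 0 if there is none.

**Graph.** For $v\in\{0,\dots,3J\}^T$, define the load
$$\Lambda(v)=\sum_{h=1}^J\ \max_{B\text{ in phase }h}\ \sum_{i=1}^{K_h}R^{-v_{B,i}} .$$
The vertices are the vectors with $\Lambda(v)\le9/2$. Two vertices are adjacent if their $\ell_\infty$ distance is 1. Raising a coordinate never raises the load, so the graph is connected.

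Let $s$ assign to each block $B$ an index $s_B$ of one of its rounds. For $0\le j\le J$ and $B$ in phase $h$, define
$$
v^j(s,\ell)_{B,i}=\begin{cases}
h+j, & h<j,\\
0\text{ if }i=s_B,\text{ and }2j\text{ otherwise}, & h=j,\\
h\text{ if }i\in\{s_B,\ell_B\},\text{ and }3h\text{ otherwise}, & h>j .
\end{cases}
$$
The vector $v^0(s,\ell)$ is the hub. Note that $v^j$ depends on $\ell$ only through the phases after $j$. For $t=(B,i)$, let $s^t$ be $s$ with $s_B$ replaced by $i$.

**Lemma 4.** *Every $v^j(s,\ell)$ is a vertex. If $t=(B,i)$ is in phase $j$ and $\ell_B=i$, then*
$$\operatorname{dist}\big(v^j(s^t,\ell),\,v^0(s,\ell)\big)\le j .$$

*Proof.* Phase $h$ contributes to $\Lambda(v^j)$ at most $R^{h-j}$ if $h<j$, at most 2 if $h=j$, and at most $3R^{-h}$ if $h>j$. Since $R\ge3$, we get $\Lambda(v^0)\le\frac32$, and $\Lambda(v^j)\le\frac12+2+\frac12=3$ for $j\ge1$.

Now compare the two vectors in the statement. In a phase $h<j$, the value $h+j$ is within $j$ of both $h$ and $3h$. In phase $j$, each zero of $v^j(s^t,\ell)$ faces the value $j$, because $\ell_B=i$. The value $2j$ is within $j$ of both $j$ and $3j$. In later phases the vectors agree.

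Move all coordinates toward their targets, one unit per step. This takes at most $j$ steps. Each intermediate vector dominates the coordinatewise minimum of the endpoints, so its load is at most $3+\frac32$. ∎

**Bundles and offers.** Records have one attribute per round and one extra attribute. Let $\nu_v$ be the following distribution on bundles of $Q=1+k|E|$ records. The first record has attribute $t$ equal to $\mathbf 1_{\{v_t=0\}}$, and extra attribute 0. The other records hold a string drawn from $\mu_v$ in their extra attributes, and are 0 elsewhere.

By Lemma 3(i), with one further change for the first record, every $\kappa\epsilon$-stable $f$ satisfies
$$\mathbb E_{\nu_v}f\le e^{\kappa\epsilon}R^{\kappa\operatorname{dist}(v,v')}\,\mathbb E_{\nu_{v'}}f.\tag{5}$$

A live round $t$ pays the number of records that have attribute $t$. Other rounds pay 0. These payoffs are linear and non-negative.

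**Prior.** Let $W=\sum_{j=1}^JK_jR^{-\kappa j}$. Independently of each other and of the offers, draw:

- a phase $j$, with probability $K_jR^{-\kappa j}/W$;
- a uniform assignment $s$;
- a vector $\ell'$ with the same law as $\ell$.

Then draw $x\sim\nu_{v^j(s,\ell')}$. This owner earns 1 from a live round $(B,s_B)$ of phase $j$, and 0 from every other round.

### D.3 The Prophet

Suppose that every phase $h$ has a fully live block, and let $B_h$ be the first one. The probability of this event tends to 1 as $M\to\infty$. Outside it, the prophet does not sell.

For the rounds $t$ of the blocks $B_1,\dots,B_J$, put $\psi_t(v)=\frac29R^{-v_t}$. These functions meet the conditions of Lemma 3(ii), since $\Lambda\le9/2$. The prophet evaluates the resulting $f_t$ on the extra attributes of records $2,\dots,Q$, and accepts round $t$ with probability $f_t/2$.

The total probability of selling is $\epsilon$-stable and at most $1/2$. By Lemma 1, the rule is $\epsilon$-private. An owner drawn with phase $j$ accepts the profitable round of $B_j$ with probability $1/9$. Thus
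$$\liminf_{M\to\infty}\mathrm{OFF}_\epsilon\ge1/9.\tag{6}$$

### D.4 The Online Owner

Let $z$ be any $\kappa\epsilon$-private online rule, and put $\bar z_t(v)=\mathbb E_{x\sim\nu_v}z_t(x;\mathbf u)$. The function $\bar z_t$ is determined by rounds $1,\dots,t$. Let $\sigma_j$ be the payoff conditional on the prior drawing phase $j$. Since each $s_B$ is uniform,
$$K_j\sigma_j=\sum_{t\text{ in phase }j}\mathbb E\Big[\mathbf 1_{\{t\text{ live}\}}\ \bar z_t\big(v^j(s^t,\ell')\big)\Big].$$

We now use twice that the rule is online. First, we may replace $\ell'$ by $\ell$. Only their entries after phase $j$ matter, and these are independent of $s$ and of all rounds through phase $j$.

Second, for $t=(B,i)$, consider the event that no later round of $B$ is live. It is independent of the quantity inside the expectation, and has probability at least $(1-\eta)^{K_J}$. Together with $t$ being live, it says that $\ell_B=i$. Therefore
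$$
\begin{aligned}
(1-\eta)^{K_J}K_j\sigma_j&\le\sum_{t=(B,i)\text{ in phase }j}\mathbb E\Big[\mathbf 1_{\{\ell_B=i\}}\ \bar z_t\big(v^j(s^t,\ell)\big)\Big]\\
&\le e^{\kappa\epsilon}R^{\kappa j}\sum_{t\text{ in phase }j}\mathbb E\,\bar z_t\big(v^0(s,\ell)\big).
\end{aligned}
$$
The last step applies Lemma 4 and (5) for each fixed $s$ and offer sequence.

The hub $v^0(s,\ell)$ is the same for all rounds of all phases, and it is sold at most once. So $\sum_t\bar z_t(v^0(s,\ell))\le1$ in every realization. Dividing by $R^{\kappa j}W$ and summing over $j$ bounds the payoff of $z$, and gives
$$\mathrm{ON}_{\kappa\epsilon}\le\frac{e^{\kappa\epsilon}}{(1-\eta)^{K_J}\,W}.\tag{7}$$

### D.5 Combining the Bounds

Since $R^{2j}\ge9$, we have $K_j\ge\frac9{10}R^{2j}$. In (6) and (7), let $M\to\infty$ and then $\eta\to0$. For every $J$,
$$\rho^*(\epsilon,\kappa)\le\frac{10\,e^{\kappa\epsilon}}{\sum_{j=1}^JR^{-(\kappa-2)j}} .$$

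If $\kappa\le2$, the denominator is at least $J$, so $\rho^*(\epsilon,\kappa)=0$.

If $2<\kappa\le3$, let $J\to\infty$. Convexity gives $R^{\kappa-2}-1\le(\kappa-2)(R-1)$, so
$$\rho^*(\epsilon,\kappa)\le10e^{\kappa\epsilon}\big(R^{\kappa-2}-1\big)\le30e^{4\epsilon}(\kappa-2).$$

For $\kappa>3$, the claim follows from the bound $1/2$. ∎
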